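# Translucent Players Who Randomize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pass showed that, in finite games played with pure strategies, the strategies consistent with common counterfactual belief of rationality (CCBR) are those surviving iterated deletion of minimax dominated strategies. Their theorem does not allow randomization. We extend it to games with compact metric strategy spaces and continuous payoffs, and then analyze the mixed extension of a finite game, where deletion can go on for infinitely many rounds.

Our main result is that CCBR in the mixed extension nevertheless has a finite characterization. For a player with $m$ actions, the others need consider only $(m+1)^2/4$ lotteries, each over at most two actions, and they need react only to the fact that he has switched strategies. The bound is asymptotically tight. We also show that deciding whether an action is consistent with CCBR in the mixed extension is strongly NP-hard, even with two players. For payoffs in $[0,1]$, the problem can be solved up to a tolerance $\delta$ in the players' rationality in time polynomial in the size of the game and $1/\delta$.

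## 1 Introduction

Two firms make complementary products. Each can stay *out* of the market ($O$), *sell* its product ($S$), *give* it away ($G$), or pay a cost $\theta\in(0,1)$ to offer *consulting* ($C$) to people who got the other product for free. The game is symmetric, and the row firm's payoffs are as follows.

| | $O$ | $S$ | $G$ | $C$ |
|---|---|---|---|---|
| $O$ | $0$ | $0$ | $0$ | $0$ |
| $S$ | $0$ | $1$ | $2$ | $0$ |
| $G$ | $-1$ | $-1$ | $-1$ | $-1$ |
| $C$ | $-\theta$ | $-\theta$ | $1-\theta$ | $-\theta$ |

Suppose that the firms are *translucent*: each thinks that a change in its own plan might be noticed and provoke a change in its partner's. No such fear can justify $G$, whose best outcome is worse than the worst outcome of $O$. Once $G$ is excluded, the same reasoning excludes $C$.

Now let a firm's plan be a lottery. If both firms toss a fair coin between $S$ and $G$, each expects to earn $1/4$. A firm that expects any change of plan to drive its partner out of the market is right to keep tossing the coin. So giveaways do occur, and consulting may pay. It turns out that $C$ withstands every level of this reasoning exactly when $\theta\le(\sqrt5-1)/2$.

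Our goal is to find out what translucent players can do in general when they can randomize. We use the framework of Halpern and Pass (2013). Their condition of *common counterfactual belief of rationality* (CCBR) says that each player is rational, believes that the others would remain rational whatever he switched to, believes that they would retain beliefs of this kind, and so on. A strategy is *minimax dominated* if its best payoff is below the worst payoff of some other strategy. Their main theorem says that, in a finite game, CCBR characterizes iterated deletion of minimax dominated strategies. Only pure strategies are played, and they point out that the theorem fails if the dominating strategy may be mixed.

We let each player choose a binding lottery over his actions. The lotteries are run independently. The others may react to a player's choice of lottery, but not to its outcome. As a first step, we extend the theorem of Halpern and Pass to games with compact metric strategy spaces and continuous payoffs (Theorem 3.5). This leaves an infinite deletion process on infinite sets. Our main result replaces that process by a finite condition. For the mixed extension of a finite game in which player $i$ has $m_i$ actions, we prove the following.

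- A profile is consistent with CCBR iff it satisfies a finite system of inequalities involving, for each player $i$, at most $(m_i+1)^2/4$ *coin flips*, that is, lotteries over at most two actions. It also suffices to use *coarse* structures, in which the others react to the fact that a player switched and not to what he switched to (Theorem 3.11). The constant $1/4$ is optimal (Proposition 3.12).
- If payoffs lie in $[0,1]$, a strategy consistent with $k$ levels of counterfactual reasoning is consistent with all levels, once rationality is relaxed by $\sum_i m_i^2/k$. The order $1/k$ is optimal (Theorem 4.1 and Example 4.2).
- Deciding whether an action is consistent with CCBR is strongly NP-hard for two players (Theorem 4.5). For payoffs in $[0,1]$, the version with tolerance $\delta$ can be solved in time polynomial in the size of the game and $1/\delta$. It is NP-complete, as a promise problem, if $1/\delta$ is written in binary (Theorems 4.3 and 4.5).

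Coarse structures also account for the procedure that Halpern and Pass had to exclude. In a finite game played with pure strategies, CCBR in coarse structures characterizes iterated deletion of actions that are minimax dominated by *mixed* strategies (Theorem 3.13).

Closest to our work, besides that of Halpern and Pass, is the independent work of Salcedo (2013). As they report, he characterizes the same deletion procedure using conditional conjectures in the style of Spohn (2003). Capraro and Halpern (2015) apply translucency to social dilemmas. Fourny (2017) studies a stronger form of transparency, for pure strategies. Tennenholtz (2004) and Kalai et al. (2010) allow randomization by players who can inspect each other's plans, but do not require punishments to be rational. We know of no earlier analysis of CCBR in the mixed extension.

For opaque players, epistemic characterizations in infinite games are given by Apt (2007), Chen, Long, and Luo (2007), and Zoble (2026), among others. Echenique and Friedenberg (2026) study iterated elimination of dominated mixed strategies. Theorem 3.5 combines the standard fixed-point and compactness arguments of this literature with a construction of Halpern and Pass. Our other proofs borrow two ideas from optimization. Coin flips arise from the description of reverse convex sets by Hillestad and Jacobsen (1980). The hardness proof exploits the fact, due to Pardalos and Vavasis (1991), that one concave direction makes quadratic programming hard. We prove the versions of both that we need.

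## 2 Counterfactual Structures with Lotteries

A *compact game* $\Gamma$ has players $1,\dots,n$, with $n\ge2$, nonempty compact metric strategy spaces $\Sigma_i$, and continuous payoff functions $u_i$ on $\Sigma=\prod_i\Sigma_i$. All games below are compact. Given sets $Z_j\subseteq\Sigma_j$, we write $Z=\prod_jZ_j$ and $Z_{-i}=\prod_{j\ne i}Z_j$.

If $\Gamma$ is finite, we call its strategies *actions*, write $A_i$ for $i$'s set of actions, and let $m_i=|A_i|$. The *mixed extension* $\Gamma^\Delta$ is the compact game with strategy spaces $\Delta(A_i)$ and expected payoffs. We identify an action with the lottery that gives it probability 1.

The following definitions are those of Halpern and Pass, with the measurability conditions needed for infinite state spaces. A (countably additive) probability measure is *certain* of a set if that set contains a measurable set of probability 1. Certainty is preserved by countable intersections.

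A *counterfactual structure appropriate for $\Gamma$* is a tuple $M=(\Omega,\mathbf s,f,\mathcal{PR}_1,\dots,\mathcal{PR}_n)$ satisfying the following conditions.

1. $\Omega$ is a measurable space of states, and $\mathbf s:\Omega\to\Sigma$ is measurable.
2. Player $i$'s *belief* $\mathcal{PR}_i(\omega)$ is a probability measure on $\Omega$. It is certain that $i$ has the same strategy and belief as at $\omega$.
3. For $\sigma_i'\in\Sigma_i$, the *closest-state* map $f(\cdot,i,\sigma'_i):\Omega\to\Omega$ is measurable, $i$ plays $\sigma'_i$ at $f(\omega,i,\sigma'_i)$, and $f(\omega,i,\mathbf s_i(\omega))=\omega$.

Player $i$'s *counterfactual belief* $\mathcal{PR}^c_{i,\sigma'_i}(\omega)$ is the image of $\mathcal{PR}_i(\omega)$ under $f(\cdot,i,\sigma_i')$. For $\sigma_i'=\mathbf s_i(\omega)$ it equals $\mathcal{PR}_i(\omega)$, so the counterfactual beliefs include the actual one.

The structure is *strongly appropriate* if each counterfactual belief $P$ of each player $i$ is certain of $\{\omega':\mathcal{PR}_i(\omega')=P\}$.

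We add one notion. The structure is *coarse* if, whenever $\sigma_i'$ and $\sigma_i''$ both differ from $\mathbf s_i(\omega)$, every player $j\ne i$ has the same strategy and belief at $f(\omega,i,\sigma_i')$ as at $f(\omega,i,\sigma_i'')$.

### 2.1 Rationality and Counterfactual Belief

The payoff that $i$ expects at $\omega$ from playing $\sigma_i'$ is
$$U_i(\omega,\sigma_i')=\int u_i(\sigma'_i,\mathbf s_{-i}(\omega'))\,d\mathcal{PR}^c_{i,\sigma_i'}(\omega)(\omega').$$
We use the following formulas, where $\delta\ge0$.

- $(M,\omega)\models \mathit{play}_i(\sigma_i)$ iff $\mathbf s_i(\omega)=\sigma_i$. The conjunction over all $i$ is $\mathit{play}(\vec\sigma)$.
- $(M,\omega)\models \mathit{RAT}_{i,\delta}$ iff $U_i(\omega,\mathbf s_i(\omega))+\delta\ge U_i(\omega,\sigma_i')$ for all $\sigma_i'\in\Sigma_i$.
- $(M,\omega)\models B_i^*\varphi$ iff every counterfactual belief of $i$ at $\omega$ is certain of the set of states satisfying $\varphi$.

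### 2.2 Common Counterfactual Belief of Rationality

Let $\mathit{SRAT}^0_{i,\delta}$ hold everywhere, and put
$$\mathit{SRAT}^{k+1}_{i,\delta}=\mathit{RAT}_{i,\delta}\wedge B_i^*\Big(\bigwedge_{j\ne i}\mathit{SRAT}^k_{j,\delta}\Big).$$
The formula $\mathit{SRAT}^\infty_{i,\delta}$ holds when $\mathit{SRAT}^k_{i,\delta}$ holds for every $k$, and $\delta$-CCBR holds when $\mathit{SRAT}^\infty_{i,\delta}$ holds for every $i$. Here and below we omit $\delta$ when it is 0.

## 3 Characterizing CCBR When Players Randomize

We first recall the theorem of Halpern and Pass, with its definitions phrased to suit infinite sets of strategies.

**Definition 3.1.** A strategy $\sigma_i$ is *$\delta$-defensible against* $Y\subseteq\Sigma_{-i}$ if there is $\tau\in Y$ such that, for every $\sigma_i'\in\Sigma_i$, some $\tau'\in Y$ satisfies
$$u_i(\sigma_i,\tau)+\delta\ge u_i(\sigma'_i,\tau').$$
A family $(Z_1,\dots,Z_n)$ is *$\delta$-self-defending* if, for every $i$, each member of $Z_i$ is $\delta$-defensible against $Z_{-i}$. A strategy of $i$ is *$\delta$-minimax rationalizable* if it lies in $Z_i$ for some such family. A profile is $\delta$-minimax rationalizable if all its components are.

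Let $\mathit{NSD}^0_i=\Sigma_i$, let $\mathit{NSD}^{k+1}_i$ be the set of strategies defensible against $\mathit{NSD}^k_{-i}$, and let $\mathit{NSD}^\infty_i=\bigcap_k\mathit{NSD}_i^k$. ∎

Enlarging $Y$ preserves $\delta$-defensibility. Hence the sets $\mathit{NSD}^k_i$ decrease with $k$, and componentwise unions of $\delta$-self-defending families are $\delta$-self-defending.

For nonempty compact $Y$, let
$$v_i(Y)=\max_{\sigma_i'\in\Sigma_i}\min_{\tau\in Y}u_i(\sigma_i',\tau).$$
Then $\sigma_i$ is $\delta$-defensible against $Y$ iff
$$\max_{\tau\in Y}u_i(\sigma_i,\tau)+\delta\ge v_i(Y).\tag{1}$$
For $\delta=0$, this says that $\sigma_i$ is not minimax dominated with respect to $Y$. The strategies satisfying (1) form a closed set containing a maximin strategy. So all the sets $\mathit{NSD}^k_i$, including $\mathit{NSD}^\infty_i$, are nonempty and compact.

**Theorem 3.2** (Halpern and Pass 2013, Theorem 3.13). *For a profile $\vec\sigma$ in a finite game, the following are equivalent:*

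- *(a) $\vec\sigma\in\mathit{NSD}^\infty$;*
- *(b) $\vec\sigma$ is minimax rationalizable;*
- *(c) $\mathit{play}(\vec\sigma)\wedge\mathrm{CCBR}$ holds at a state of some finite strongly appropriate structure;*
- *(d) for each $i$, $\mathit{play}_i(\sigma_i)\wedge\mathit{SRAT}_i^\infty$ holds at a state of some finite appropriate structure.*

### 3.1 Compact Games

We need one lemma that passes from structures to strategies, and one that goes back.

**Lemma 3.3.** *Let $M$ be appropriate for $\Gamma$.*

- *(a) If $(M,\omega)\models\mathit{SRAT}^k_i$, then $\mathbf s_i(\omega)\in\mathit{NSD}^k_i$.*
- *(b) The sets $Z_j=\{\mathbf s_j(\omega):(M,\omega)\models\mathit{SRAT}^\infty_{j,\delta}\}$ form a $\delta$-self-defending family.*

**Proof.** Suppose that $\mathit{RAT}_{i,\delta}$ holds at $\omega$ and that all of $i$'s counterfactual beliefs there are certain that $\mathbf s_{-i}\in Y$. On a set of probability 1, a bounded random variable takes a value at least its mean and a value at most its mean. So some $\tau\in Y$ has $u_i(\mathbf s_i(\omega),\tau)\ge U_i(\omega,\mathbf s_i(\omega))$. Likewise, for each $\sigma_i'$, some $\tau'\in Y$ has $u_i(\sigma_i',\tau')\le U_i(\omega,\sigma_i')$. Thus $\mathbf s_i(\omega)$ is $\delta$-defensible against $Y$.

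Part (a) follows by induction on $k$. For (b), suppose that $\mathit{SRAT}^\infty_{i,\delta}$ holds at $\omega$. Taking a countable intersection, we see that each counterfactual belief of $i$ at $\omega$ is certain of $\bigwedge_{j\neq i}\mathit{SRAT}^\infty_{j,\delta}$. So we may take $Y=Z_{-i}$. ∎

The next construction adapts that of Halpern and Pass. We add a coordinate $r$, which lets a player be uncertain about the reaction to a switch.

**Lemma 3.4.** *Let $Z_j\subseteq\Sigma_j$ be nonempty sets, and let $\nu$ be a distribution on a finite set $R$. Suppose that maps $\beta_j:Z_j\to Z_{-j}$ and $\pi_j:\Sigma_j\times R\to Z_{-j}$ satisfy*
$$u_j(\sigma_j,\beta_j(\sigma_j))+\delta\ \ge\ \sum_{r\in R}\nu(r)\,u_j(\sigma_j',\pi_j(\sigma_j',r))\tag{2}$$
*for all $j$, $\sigma_j\in Z_j$, and $\sigma_j'\in\Sigma_j$. Then there is a strongly appropriate structure in which every profile in $Z$ is played at a state satisfying $\delta$-CCBR.*

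*In this structure, every counterfactual belief of $j$ has finite support and is certain that $\mathbf s_{-j}$ is in the range of $\beta_j$ or of $\pi_j$. The structure is finite if $\Gamma$ is finite, and it is coarse if no $\pi_j$ depends on its first argument.*

**Proof.** Let $W^0=Z\times\{0\}\times R$ and $W^j=(\Sigma_j\times Z_{-j})\times\{j\}\times R$. Let $\Omega=W^0\cup\dots\cup W^n$, with all subsets measurable. With $r$ drawn from $\nu$, define

- $P_j[\sigma_j]$, for $\sigma_j\in Z_j$, as the distribution of $((\sigma_j,\beta_j(\sigma_j)),0,r)$;
- $P'_j[\sigma_j]$, for $\sigma_j\in\Sigma_j$, as the distribution of $((\sigma_j,\pi_j(\sigma_j,r)),j,r)$.

At $\omega=(\vec\sigma,i,r)$, let $\mathbf s(\omega)=\vec\sigma$. Player $j$'s belief is $P_j[\sigma_j]$ if $j\neq i$, and $P'_j[\sigma_j]$ if $j=i$. Put $f(\omega,j,\sigma_j)=\omega$ and, for $\sigma_j'\ne\sigma_j$,
$$f(\omega,j,\sigma_j')=((\sigma_j',\pi_j(\sigma_j',r)),j,r).$$

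Throughout the support of $P_j[\sigma_j]$, player $j$ plays $\sigma_j$ and has belief $P_j[\sigma_j]$. The same is true of $P_j'[\sigma_j]$. Under both measures the last coordinate has distribution $\nu$, so $\mathcal{PR}^c_{j,\sigma_j'}(\omega)=P'_j[\sigma_j']$ for $\sigma_j'\ne\sigma_j$. Hence the structure is strongly appropriate.

We show by induction on $k$ that, for all $j$, $\mathit{SRAT}^k_{j,\delta}$ holds outside $W^j$. The case $k=0$ is trivial. By (2), $\mathit{RAT}_{j,\delta}$ holds outside $W^j$. The counterfactual beliefs of $j$ are supported in $W^0\cup W^j$, which is disjoint from $W^l$ for every player $l\neq j$. This gives the inductive step. So $\delta$-CCBR holds on $W^0$.

The claims about supports and finiteness are immediate. For coarseness, note that on $W^j$ the belief of a player $l\ne j$ depends only on $l$'s strategy. ∎

**Theorem 3.5.** *Theorem 3.2 holds for every compact game if the structures in (c) and (d) are allowed to be infinite. Moreover, $\mathit{NSD}_i^\infty$ is the set of strategies defensible against $\mathit{NSD}^\infty_{-i}$, and the $\delta$-versions of (b), (c), and (d) are equivalent for every $\delta\geq 0$.*

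**Proof.**

**(a) ⇒ (b):** Let $\sigma_i\in\mathit{NSD}_i^\infty$. For each $k$, choose $\tau^k\in\mathit{NSD}^k_{-i}$ witnessing that $\sigma_i$ is defensible against $\mathit{NSD}^k_{-i}$. Along a subsequence, $\tau^k$ converges to some $\tau\in\mathit{NSD}^\infty_{-i}$.

Given $\sigma_i'$, choose $\tau'^k\in\mathit{NSD}^k_{-i}$ with $u_i(\sigma_i,\tau^k)\ge u_i(\sigma_i',\tau'^k)$. Along a further subsequence, $\tau'^k$ converges to some $\tau'\in\mathit{NSD}^\infty_{-i}$, and $u_i(\sigma_i,\tau)\ge u_i(\sigma_i',\tau')$. So the sets $\mathit{NSD}_i^\infty$ form a self-defending family. Conversely, a strategy defensible against $\mathit{NSD}^\infty_{-i}$ is defensible against every $\mathit{NSD}^k_{-i}$, and so lies in $\mathit{NSD}^\infty_i$.

**(b) ⇒ (c), for any $\delta$:** Take a $\delta$-self-defending family with $\vec\sigma\in Z$. By monotonicity and (1), the closures of the $Z_j$ form another such family, so assume that they are closed. Apply Lemma 3.4 with $R$ a singleton. Let $\beta_j(x)$ maximize $u_j(x,\cdot)$ on $Z_{-j}$, and let $\pi_j(x',r)$ minimize $u_j(x',\cdot)$ there. Then (2) follows from (1).

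**(c) ⇒ (d):** This is immediate.

**(d) ⇒ (a):** Apply Lemma 3.3(a). For general $\delta$, Lemma 3.3(b) shows that (d) implies (b). ∎

### 3.2 Iterated Minimax Domination with Lotteries

In a finite game, deletion stops within $\sum_im_i$ rounds. In its mixed extension, it need not stop.

**Example 3.6.** In the game from the introduction, a firm playing $x$ against $y$ earns
$$u(x,y)=x(S)\big(y(S)+2y(G)\big)-x(G)+x(C)\big(y(G)-\theta\big).$$
The action $O$ guarantees 0, and nothing earns more than 0 against $O$. So $O$ is never deleted, and $v_i(\mathit{NSD}^k_{-i})=0$ for all $k$. If $y(G)\le t$, then
$$u(x,y)\le(1-x(G))(1+t)-x(G),\tag{3}$$
with equality when $x$ and $y$ are supported on $\{S,G\}$ and $y(G)=t$.

Let $t_k$ be the largest probability of $G$ in $\mathit{NSD}^k_i(\Gamma^\Delta)$. By (3) and induction, it is attained by a lottery on $\{S,G\}$, and
$$t_0=1,\qquad t_{k+1}=\frac{1+t_k}{2+t_k}.$$
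The sequence $1,\frac23,\frac58,\frac{13}{21},\dots$ decreases strictly to $t^*=(\sqrt5-1)/2$. The action $C$ survives round $k+1$ iff $\theta\le t_k$, so it is consistent with CCBR iff $\theta\le t^*$. With pure strategies only, $G$ is deleted in round 1 and $C$ in round 2. ∎

Randomization can also exclude actions.

**Example 3.7.** To Matching Pennies, with payoffs $\pm1$, add a row that always pays $-1/2$ to the row player and $0$ to the column player. Nothing is deleted in the finite game. In the mixed extension, the new row is minimax dominated by a fair coin toss between the old rows. ∎

Although the sets $\mathit{NSD}_i^k(\Gamma^\Delta)$ may be infinite, a few points determine their effect on the other players.

**Definition 3.8.** A *coin flip* is a lottery $[a,b;t]=(1-t)a+tb$, where $a,b\in A_i$ and $t\in[0,1]$. A *threshold set* is a nonempty closed set $X\subseteq\Delta(A_i)$ that is a union of sets of the form $\{x\in\Delta(A_i):\ell(x)\ge v\}$, with $\ell$ linear.

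For actions $a,b$, let $t_{ab}(X)=\max\{t\in[0,1]:[a,b;t]\in X\}$ if $a\in X$, and let $t_{ab}(X)=0$ otherwise. The *skeleton* of $X$ is
$$E(X)=\{[a,b;t_{ab}(X)]:a\in X\cap A_i,\ b\in A_i\}.\qquad∎$$

By (1) and Theorem 3.5, $\mathit{NSD}_i^k(\Gamma^\Delta)$ is a threshold set for every $k\le\infty$. The following lemma is a version, for the simplex, of the edge property of Hillestad and Jacobsen (1980).

**Lemma 3.9.** *If $X\subseteq\Delta(A_i)$ is a threshold set, then $E(X)\subseteq X\subseteq\operatorname{conv}E(X)$ and $|E(X)|\le(m_i+1)^2/4$.*

**Proof.** The first inclusion holds by definition. Suppose that $X$ contains $l$ actions. If $a$ and $b$ are both in $X$, then $[a,b;t_{ab}(X)]=b$. So $E(X)$ consists of these $l$ actions and at most $l(m_i-l)$ other points, and $l(m_i+1-l)\le(m_i+1)^2/4$.

Every point of $X$ lies in a polytope $P=\{x\in\Delta(A_i):\ell(x)\ge v\}\subseteq X$. It suffices to show that each vertex $x$ of $P$ lies in $\operatorname{conv}E(X)$.

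Suppose that $x$ used three or more actions. Then some nonzero vector $h$ supported on those actions would satisfy $\sum_ah(a)=0$ and $\ell(h)=0$. We would have $x\pm\eta h\in P$ for small $\eta>0$, which is impossible for a vertex.

So $x=[a,b;t]$, where we may assume that $\ell(a)\ge\ell(b)$. Then $\ell(a)\ge v$, so $a\in X$ and $t\le t_{ab}(X)$. Thus $x$ lies between $a$ and $[a,b;t_{ab}(X)]$, both of which are in $E(X)$. ∎

**Lemma 3.10.** *In $\Gamma^\Delta$, let $Y_j$ and $Y_j'$ be nonempty compact sets with $Y_j\subseteq\operatorname{conv}Y_j'$ for all $j\ne i$. A strategy that is $\delta$-defensible against $Y_{-i}$ is $\delta$-defensible against $Y'_{-i}$.*

**Proof.** By multilinearity, the payoff of any $x$ against a profile in $Y_{-i}$ is an average of its payoffs against profiles in $Y'_{-i}$. So passing to $Y'_{-i}$ cannot lower the left side of (1) or raise the right side. ∎

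### 3.3 Characterizing CCBR by Coin Flips

We can now state the main result. For a finitely supported distribution $\mu$ on $\Sigma_{-i}$, write $u_i(x,\mu)=\sum_\tau\mu(\tau)u_i(x,\tau)$.

**Theorem 3.11.** *Let $\Gamma$ be a finite game and $\vec\sigma$ a profile of mixed strategies. The following are equivalent:*

- *(a) $\vec\sigma\in\mathit{NSD}^\infty(\Gamma^\Delta)$;*
- *(b) there are nonempty sets $E_i$ of at most $(m_i+1)^2/4$ coin flips, and distributions $\mu_i$ on $E_{-i}$, such that for every $i$ and every $x\in E_i\cup\{\sigma_i\}$,*
$$\max_{\tau\in E_{-i}}u_i(x,\tau)\ \ge\ \max_{a\in A_i}u_i(a,\mu_i);\tag{4}$$
- *(c) there are sets $E_i$ of at most $(m_i+1)^2/4$ coin flips, and a coarse structure strongly appropriate for $\Gamma^\Delta$, such that $\mathit{play}(\vec\sigma)\wedge\mathrm{CCBR}$ holds at some state, and every counterfactual belief of every player $i$ has finite support and is certain that $\mathbf s_{-i}\in E_{-i}$;*
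- *(d) for each $i$, $\mathit{play}_i(\sigma_i)\wedge\mathit{SRAT}^\infty_i$ holds at a state of some structure appropriate for $\Gamma^\Delta$.*

*A single choice of the $E_i$ and $\mu_i$ works for all profiles satisfying these conditions.*

**Proof.** We prove the implications in cyclic order.

**(a) ⇒ (b):** Let $E_i$ be the skeleton of $\mathit{NSD}_i^\infty(\Gamma^\Delta)$. It has the required size by Lemma 3.9. By Theorem 3.5, each $x\in\mathit{NSD}^\infty_i$ is defensible against $\mathit{NSD}^\infty_{-i}$. By Lemmas 3.9 and 3.10, it is defensible against $E_{-i}$, so
$$\max_{\tau\in E_{-i}}u_i(x,\tau)\ge v_i(E_{-i}).$$
As in Pearce (1984), we now apply the minimax theorem. Consider the finite zero-sum game in which $i$ picks an action and an adversary picks a member of $E_{-i}$. Its value is $v_i(E_{-i})$, so there is a distribution $\mu_i$ on $E_{-i}$ with
$$\max_{a\in A_i}u_i(a,\mu_i)=v_i(E_{-i}).$$
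Thus (4) holds for all $x\in\mathit{NSD}_i^\infty$, a set that includes $E_i\cup\{\sigma_i\}$. The choices made do not depend on $\vec\sigma$.

**(b) ⇒ (c):** Apply Lemma 3.4 with $Z_i=E_i\cup\{\sigma_i\}$, $R=\prod_iE_{-i}$, and $\nu=\mu_1\otimes\dots\otimes\mu_n$. Let $\beta_i(x)$ maximize $u_i(x,\cdot)$ on $E_{-i}$, and let $\pi_i(x',r)=r_i$.

The right side of (2) is then $u_i(x',\mu_i)$, which is at most $\max_au_i(a,\mu_i)$. So (4) implies (2). The maps $\pi_i$ ignore their first argument, and both $\beta_i$ and $\pi_i$ take values in $E_{-i}$. Hence the structure has all the stated properties.

**(c) ⇒ (d):** This is immediate.

**(d) ⇒ (a):** Apply Lemma 3.3(a). ∎

The bound in (b) is asymptotically tight, even if the sets $E_i$ may contain arbitrary lotteries. Indeed, (4) makes the sets $E_i\cup\{\sigma_i\}$ a self-defending family, and we have the following result.

**Proposition 3.12.** *For infinitely many $m$, there is a two-player game with $m$ actions per player, and an action $C$ of player 1, with the following properties in the mixed extension. The action $C$ is minimax rationalizable, and every self-defending family with $C\in Z_1$ has at least $m(m-4)/4$ non-pure strategies in each $Z_i$.*

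**Proof.** Let $p$ be odd, and modify Example 3.6 as follows. Take $\theta=t^*$. Replace $S$ by copies $S_j$, for $j\in\mathbb Z_p$, and $G$ by copies $G_l$, for $l\in\mathbb Z_{p+2}$. Charge a player a penalty of 1 for playing $S_j$ against $S_{j'}$ with $j'\ne j+1$, or $G_l$ against $G_{l'}$ with $l'\ne l+1$.

Then $m=2p+4$ and $m(m-4)/4=p(p+2)$. Let $x(S)$ and $x(G)$ denote the total probabilities of the copies. Inequality (3) remains true.

Let $x_{j,l}=[S_j,G_l;t^*]$. Since $(1-t^*)(1+t^*)=t^*$, we have $u(x_{j,l},x_{j+1,l+1})=0$. Also $u(C,x_{j,l})=0$, and nothing earns more than 0 against $O$. So giving each player the strategies $O$, $C$, and all the $x_{j,l}$ yields a self-defending family.

Now take any self-defending family with $C\in Z_1$. Since $O$ guarantees 0, for each $x\in Z_i$ there is $y\in Z_{3-i}$ with $u(x,y)\ge0$. Let $t$ be the supremum of $x(G)$ over $Z_1\cup Z_2$. By (3), $t\le(1+t)/(2+t)$, so $t\le t^*$.

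Choose a sequence $y^0=C,y^1,y^2,\dots$, alternating between $Z_1$ and $Z_2$, with $u(y^k,y^{k+1})\ge0$. The first of these inequalities forces $y^1(G)=t^*$. If $y^k(G)=t^*$ and $e$ is the expected penalty of $y^k$ against $y^{k+1}$, then
$$0\le u(y^k,y^{k+1})\le y^k(S)\big(1+y^{k+1}(G)\big)-t^*-e\le(1-t^*)(1+t^*)-t^*=0.$$
Hence $y^k(S)=1-t^*$, $y^{k+1}(G)=t^*$, and $e=0$. By induction, these equalities hold for all $k\ge1$.

As there is no penalty, every copy of $S$ used by $y^{k+1}$ is the successor of every copy used by $y^k$, and likewise for $G$. So there are $j$ and $l$ such that $y^k=x_{j+k,l+k}$ for all $k\geq1$. The numbers $2$, $p$, and $p+2$ are pairwise coprime. Therefore both the even and the odd terms of the sequence run through all $p(p+2)$ of these coin flips. ∎

### 3.4 Pure Strategies and Mixed Domination

By Theorem 3.11, coarseness places no restriction on the behavior of players who can randomize. It does restrict players who cannot.

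For a finite game, let $\mathit{NMD}^0_i=A_i$. Let $\mathit{NMD}^{k+1}_i$ consist of the actions that no *mixed* strategy minimax dominates with respect to $\mathit{NMD}^k_{-i}$. These sets are nonempty and decreasing, so they stabilize at sets $\mathit{NMD}_i^\infty$.

**Theorem 3.13.** *For an action profile $\vec a$ in a finite game $\Gamma$, the following are equivalent:*

- *(a) $\vec a\in\mathit{NMD}^\infty$;*
- *(b) $\mathit{play}(\vec a)\wedge\mathrm{CCBR}$ holds at a state of some finite coarse structure strongly appropriate for $\Gamma$;*
- *(c) for each $i$, $\mathit{play}_i(a_i)\wedge\mathit{SRAT}_i^\infty$ holds at a state of some coarse structure appropriate for $\Gamma$.*

**Proof.**

**(a) ⇒ (b):** Put $E_i=\mathit{NMD}_i^\infty$. The minimax theorem gives distributions $\mu_i$ on $E_{-i}$ satisfying (4) for all $x\in E_i$. Apply Lemma 3.4 to $\Gamma$, with $Z_i=E_i$ and the other data chosen as in Theorem 3.11.

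**(b) ⇒ (c):** This is immediate.

**(c) ⇒ (a):** We show by induction that, in a coarse structure, $\mathit{SRAT}^k_i$ implies that $i$'s action is in $\mathit{NMD}^k_i$. The case $k=0$ is trivial.

Suppose that $\mathit{SRAT}_i^{k+1}$ holds at $\omega$, and let $a=\mathbf s_i(\omega)$ and $Y=\mathit{NMD}^k_{-i}$. By the induction hypothesis, $i$'s counterfactual beliefs at $\omega$ are certain that $\mathbf s_{-i}\in Y$. Player $i$ is certain that he plays $a$. So, by coarseness, all switches to actions $a'\neq a$ induce the same distribution $\mu$ on $Y$. (If $a$ is the only action, take any $\mu$.) Then, for all $a'\in A_i$,
$$u_i(a',\mu)\le\max_{\tau\in Y}u_i(a,\tau).$$
This follows from rationality if $a'\ne a$, and is trivial if $a'=a$. By linearity it holds for every mixed strategy in place of $a'$, so no mixed strategy minimax dominates $a$ with respect to $Y$. ∎

Example 3.7 shows that $\mathit{NMD}^\infty$ can be smaller than $\mathit{NSD}^\infty(\Gamma)$. Example 3.6 shows that it can omit actions that survive in $\Gamma^\Delta$.

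## 4 The Complexity of CCBR

Throughout this section $\Gamma$ is finite, and all notions refer to $\Gamma^\Delta$.

### 4.1 Finitely Many Levels

A skeleton is described by a few numbers that only decrease during deletion. This gives a bound that is uniform over games.

**Theorem 4.1.** *Suppose that payoffs lie in $[0,1]$. Let $N=\sum_jm_j^2$ and $k\ge1$. Every strategy in $\mathit{NSD}_i^k$ is $(N/k)$-minimax rationalizable. Hence a strategy that $i$ plays at a state satisfying $\mathit{SRAT}^k_i$ is also played, in some strongly appropriate structure, at a state satisfying $(N/k)$-CCBR.*

**Proof.** Let $\delta=N/k$. If $\delta\geq1$, the family of all strategies is $\delta$-self-defending, so assume that $\delta<1$.

The $N$ numbers $t_{ab}(\mathit{NSD}^l_j)$ lie in $[0,1]$ and are nonincreasing in $l$. So there is $l<k$ such that their sum, and hence each of them, falls by at most $\delta$ from $l$ to $l+1$. The number $t_{aa}(X)$ is 1 if $a\in X$ and 0 otherwise, so no action is deleted in this round.

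Let $E_j=E(\mathit{NSD}^l_j)$. By Lemmas 3.9 and 3.10, every member of $\mathit{NSD}_j^{l+1}$ is defensible against $E_{-j}$. The payoffs of a member $[a,b;t_{ab}(\mathit{NSD}_j^l)]$ of $E_j$ are within $\delta$ of those of $[a,b;t_{ab}(\mathit{NSD}_j^{l+1})]$, which lies in $\mathit{NSD}^{l+1}_j$. So every member of $E_j$ is $\delta$-defensible against $E_{-j}$.

Thus the sets $E_j\cup\mathit{NSD}_j^{l+1}$ form a $\delta$-self-defending family, and they contain the sets $\mathit{NSD}^k_j$. The last claim follows from Lemma 3.3(a) and Theorem 3.5. ∎

**Example 4.2.** The order $1/k$ cannot be improved. Consider the symmetric game with actions $O,S,G$ and payoffs
$$u(x,y)=(1-x(O))\big(y(G)-1/k\big)-x(G).$$
As in Example 3.6, the maximin value is 0 in every round. By induction, $[S,G;1-j/k]$ survives $j$ rounds for $j\le k$. So $S$ survives $k$ rounds.

Suppose that $S$ belongs to a $\delta$-self-defending family with $\delta<1/k$, and let $t$ be the supremum of $x(G)$ over the family. Every member earns at least $-\delta$ against some member of the other player's set. So $t\le\max(0,t-1/k)+\delta$, which gives $t\le\delta$. For the member $S$, we get $t-1/k\ge-\delta$. Hence $\delta\ge1/(2k)$. After rescaling payoffs to $[0,1]$, a tolerance of at least $1/(4k)$ is needed. ∎

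### 4.2 Deciding Consistency with CCBR

In the *exact problem*, we are given a game, as a table of rational payoffs, and a mixed strategy $x$ of player $i$ with rational probabilities. We must decide whether $x$ is consistent with CCBR.

In the *gap problem*, payoffs lie in $[0,1]$ and we are also given an integer $q\ge1$. We must accept if $x$ is consistent with CCBR, and reject if it is not consistent with $(1/q)$-CCBR. By Theorem 3.5, both problems are questions about minimax rationalizability.

**Theorem 4.3.** *For any number of players, the gap problem can be solved in time polynomial in the input size and $q$. It is in NP, as a promise problem, when $q$ is written in binary. The exact problem reduces in polynomial time to the existential theory of the reals.*

**Proof.** Let $\delta=1/q$. A *grid flip* is a coin flip whose probabilities are multiples of $\delta$.

Given nonempty sets $Y_j$ of grid flips, we can test $\delta$-defensibility against $Y_{-i}$ in polynomial time. By Lemma 3.10, we may keep only the two outermost members of $Y_j$ on each edge of the simplex, leaving at most $m_j^2$ points. Then at most $(\prod_jm_j)^2$ profiles remain, and the right side of (1) is the value of a linear program of polynomial size.

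Obtain $\hat E_j$ from the skeleton of $\mathit{NSD}^\infty_j$ by rounding each $t_{ab}$ up to a multiple of $\delta$. The set $\hat E_j$ still contains the actions in $\mathit{NSD}^\infty_j$, so its convex hull contains the skeleton, and hence all of $\mathit{NSD}^\infty_j$. By Lemma 3.10, every member of $\mathit{NSD}_j^\infty$ is defensible against $\hat E_{-j}$. Rounding a player's strategy changes his payoffs by at most $\delta$. So the sets $\hat E_j$ form a $\delta$-self-defending family.

The nondeterministic algorithm guesses nonempty sets $Y_j$ of at most $m_j^2$ grid flips. It accepts if they form a $\delta$-self-defending family and $x$ is $\delta$-defensible against $Y_{-i}$. If $x\in\mathit{NSD}^\infty_i$, the guess $Y_j=\hat E_j$ succeeds. If any guess succeeds, then adding $x$ to $Y_i$ shows that $x$ is $\delta$-minimax rationalizable.

The deterministic algorithm starts with all grid flips, of which there are at most $(q+1)\sum_jm_j^2$. It repeatedly deletes one that is not $\delta$-defensible against the current sets. By monotonicity, no member of any $\hat E_j$ is deleted. So it ends with a $\delta$-self-defending family with $Y_j\supseteq\hat E_j$, which can serve as the guess.

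For the exact problem, use Theorem 3.11(b). Introduce real variables for $m_j^2$ lotteries of each player $j$, allowing repetitions, and for the distributions $\mu_j$. Condition (4), for these lotteries and for $x$, is a Boolean combination of polynomial inequalities of polynomial size. It is satisfiable if $x\in\mathit{NSD}^\infty_i$, and any solution gives a self-defending family containing $x$. ∎

Iterated minimax deletion of pure strategies clearly takes polynomial time, as does classical iterated strict dominance (Conitzer and Sandholm 2005). We now show that randomization makes CCBR hard.

Let $\varphi$ be a 3-CNF formula with $d\ge1$ variables and exactly three literals per clause. Let $D=2d$, and let $Q$ be the $\ell_1$-ball of radius $D$ in $\mathbb R^{2d}$. It has $4d$ vertices and contains $[-1,1]^{2d}$. Write its points as $\xi=(z_1,\dots,z_d,w_1,\dots,w_d)$, and put
$$z_{d+1}=w_{d+1}=1,\qquad c_j=(7+z_{j+1})/8.$$
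Give the $j$th variable the value $z_j$ and its negation the value $-z_j$. A *test* is one of the following affine functions of $\xi$:

1. the zero function $g_0$;
2. $z_j-c_j$, $\ -z_j-c_j$, or $\frac34-c_j$, for $j\le d$;
3. $(49+14z_{j+1}+w_{j+1})/64-w_j$, for $j\le d$;
4. for each clause, $-\frac54$ minus the sum of the values of its literals.

Let $T(\xi)\ge0$ be the largest value of a test at $\xi$. On $Q$ we have $|z_j|,|w_j|,|c_j|\le D$, and every test has absolute value at most $4D$.

The next lemma is a quantitative variant of the result of Pardalos and Vavasis (1991). The nested constraints are in the style of Klee and Minty (1972), and obtaining a square by repeated folding is familiar from Yarotsky (2017).

**Lemma 4.4.**

- *(a) If $\varphi$ is satisfiable, then some $\xi\in[-1,1]^{2d}$ has $T(\xi)=0$ and $w_1=z_1^2$.*
- *(b) If some $\xi\in Q$ has $z_1^2-w_1\ge5D\,T(\xi)-64^{-d}$, then $\varphi$ is satisfiable.*

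**Proof.** For (a), fix a satisfying assignment. For $j=d,\dots,1$, let $z_j=c_j$ if variable $j$ is true and $z_j=-c_j$ otherwise, and let $w_j=z_j^2$. Inductively, $c_j\in[\frac34,1]$. Tests of type 2 are at most 0, and tests of type 3 equal $c_j^2-z_j^2=0$. The literals of each clause sum to at least $\frac34-2=-\frac54$. So $T(\xi)=0$.

For (b), write $T=T(\xi)$ and put
$$e_j=z_j^2-w_j,\qquad\gamma_j=c_j^2-z_j^2+2DT.$$
Since $|z_j|-|c_j|\le T$ and $|z_j|+|c_j|\le2D$, we have $\gamma_j\ge0$. The $j$th test of type 3 equals $c_j^2-e_{j+1}/64-w_j$ and is at most $T$. Therefore
$$e_j\le(2D+1)T-\gamma_j+e_{j+1}/64.$$
As $e_{d+1}=0$ and $\frac{64}{63}(2D+1)\le3D$, it follows that $e_1\le3DT-\sum_j64^{1-j}\gamma_j$. Together with the hypothesis, this gives
$$2DT+\sum_{j=1}^d64^{1-j}\gamma_j\le64^{-d}.$$
So $T\le1/256$ and $\gamma_j\le1/64$ for all $j$. Thus $c_j\ge\frac34-T>0.7$, and $z_j^2\ge c_j^2-\gamma_j>\frac14$.

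Make variable $j$ true iff $z_j>0$. If a clause were false, its literals would sum to less than $-\frac32$, and its test would exceed $\frac14>T$. So the assignment satisfies $\varphi$. ∎

**Theorem 4.5.** *The exact problem is NP-hard, even with two players, a pure strategy $x$, and integer payoffs bounded by a polynomial in the number of actions. With $q$ in binary, the gap problem is NP-hard for two players and pure $x$.*

**Proof.** We build a game from $\varphi$. Let $H=21D^2$. Player 1's actions are the tests and two further actions, $a_+$ and $a_-$. Player 2's actions are the vertices of $Q$ and an outside option $O$. For a test $g$ and a vertex $\xi$, let
$$u_1(g,O)=H,\quad u_1(g,\xi)=z_1+5Dg(\xi),\quad u_1(a_\pm,O)=\pm1,\quad u_1(a_\pm,\xi)=-H.$$
These payoffs lie in $[-H,H]$. For every mixed strategy $x$ of player 1, the best payoff he can get is $\rho(x):=u_1(x,O)$.

Define
$$h(\rho,\xi)=z_1^2-w_1-(\rho-z_1)(D+1-z_1).$$
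The terms in $z_1^2$ cancel, so $h$ is affine in $\xi$ as well as in $\rho$. For $\xi\in Q$, its slope in $\rho$ lies between $-(2D+1)$ and $-1$. For each action $a$ of player 1, let
$$u_2(a,O)=0,\qquad u_2(a,\xi)=h(\rho(a),\xi).$$

Summarize a mixed strategy $y$ of player 2 by $\lambda=1-y(O)$ and by the mean $\xi\in Q$ of the vertex chosen, given that $O$ is not chosen. (If $\lambda=0$, take any $\xi\in Q$.) Then
$$u_1(g,y)=(1-\lambda)H+\lambda\big(z_1+5Dg(\xi)\big),\qquad u_2(x,y)=\lambda\,h(\rho(x),\xi).$$

*Suppose that $\varphi$ is satisfiable.* Take $\xi^*$ from Lemma 4.4(a). Let $y^*$ be a lottery over vertices with mean $\xi^*$, and let $x^*$ be the mixture of $a_+$ and $a_-$ with $\rho(x^*)=z_1^*$. We claim that $Z_1=\{g_0,x^*,a_+\}$ and $Z_2=\{O,y^*\}$ form a self-defending family.

Each member of $Z_1$ earns at least $z_1^*$ against $O$, and no strategy earns more than $z_1^*$ against $y^*$. Each member of $Z_2$ earns 0 against $x^*$. No strategy earns more than 0 against $g_0$, because $h(H,\xi)\le D^2+D-(H-D)<0$ on $Q$. This proves the claim, so $a_+$ is minimax rationalizable.

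*For the converse,* let $(Z_1,Z_2)$ be any $\delta$-self-defending family of nonempty sets, and let $v=\sup_{x}\inf_{y\in Z_2}u_1(x,y)$, where $x$ ranges over all mixed strategies. Every $x\in Z_1$ has $\rho(x)\ge v-\delta$. Since $O$ guarantees 0, every $y\in Z_2$ earns at least $-\delta$ against some $x\in Z_1$. As $h$ decreases in $\rho$, every $y\in Z_2$ satisfies
$$\lambda\,h(v-\delta,\xi)\ge-\delta.\tag{5}$$

The left side of (5) is linear in $y$, so (5) defines a polytope $Y\supseteq Z_2$ of mixed strategies. By the minimax theorem,
$$\min_{y\in Y}\max_xu_1(x,y)=\max_x\min_{y\in Y}u_1(x,y)\le v.$$
Fix a minimizing $y$. It satisfies (5) and, as no test earns more than $v$ against it,
$$(1-\lambda)H+\lambda\big(z_1+5DT(\xi)\big)\le v.\tag{6}$$
Since $z_1+5DT(\xi)\le H$, inequality (6) gives $v-z_1\ge5DT(\xi)\geq 0$. Since $D+1-z_1\ge1$, the definition of $h$ now yields
$$z_1^2-w_1\ge h(v,\xi)+5DT(\xi).\tag{7}$$

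Now take $\delta=64^{-d}/(2D+3)$, and suppose that $a_+\in Z_1$. Then $v\le1+\delta\le2$. By (6), $(1-\lambda)H\le2+D$, so $\lambda\ge\frac12$. By (5), $h(v-\delta,\xi)\ge-2\delta$, and hence
$$h(v,\xi)\ge-(2D+3)\delta=-64^{-d}.$$
By (7) and Lemma 4.4(b), $\varphi$ is satisfiable.

Thus $a_+$ is minimax rationalizable if $\varphi$ is satisfiable, and is not even $\delta$-minimax rationalizable otherwise. All payoffs are multiples of $1/64$ and are bounded in absolute value by an integer $K=O(D^3)$. Multiplying them by 64 proves the first claim. For the second, rescale $[-K,K]$ to $[0,1]$ and take $q=2K(2D+3)64^d$. ∎

## 5 Characterizing Equilibria with Lotteries

Halpern and Pass obtain analogues of Nash equilibrium by combining CCBR with correct beliefs. Following them, say that KS holds at $\omega$ if each player $i$ is certain that the others play $\mathbf s_{-i}(\omega)$, and that KW holds if each player is certain of $\{\omega\}$. Let $v_i^\infty=v_i(\mathit{NSD}^\infty_{-i})$. The next result extends the characterization in their Theorem 4.2 to compact games, and so to mixed strategies.

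**Theorem 5.1.** *For a profile $\vec\sigma$ in a compact game, the following are equivalent:*

- *(a) $u_i(\vec\sigma)\ge v_i^\infty$ for every $i$;*
- *(b) $\mathrm{KW}\wedge\mathit{play}(\vec\sigma)\wedge\mathrm{CCBR}$ holds at a state of some strongly appropriate structure;*
- *(c) $\mathrm{KS}\wedge\mathit{play}(\vec\sigma)\wedge\mathrm{CCBR}$ holds at a state of some appropriate structure.*

**Proof.**

**(a) ⇒ (b):** Apply Lemma 3.4 with $Z_i=\mathit{NSD}_i^\infty\cup\{\sigma_i\}$ and $R=\{r\}$. Let $\pi_i(x',r)$ minimize $u_i(x',\cdot)$ on $\mathit{NSD}^\infty_{-i}$. Let $\beta_i(\sigma_i)=\sigma_{-i}$, and for other $x\in Z_i$ let $\beta_i(x)$ maximize $u_i(x,\cdot)$ on $\mathit{NSD}^\infty_{-i}$. The right side of (2) is at most $v_i^\infty$. The left side is at least $v_i^\infty$, by (a) and Theorem 3.5. In the structure constructed, KW and CCBR hold at $(\vec\sigma,0,r)$.

**(b) ⇒ (c):** KW implies KS.

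**(c) ⇒ (a):** Let $\omega$ be the given state. By Lemma 3.3(a), each counterfactual belief of $i$ at $\omega$ is certain that $\mathbf s_{-i}\in\mathit{NSD}^\infty_{-i}$. By KS and rationality, for every $\sigma_i'$,
$$u_i(\vec\sigma)=U_i(\omega,\sigma_i)\ge U_i(\omega,\sigma_i')\ge\min_{\tau\in\mathit{NSD}^\infty_{-i}}u_i(\sigma_i',\tau).$$
Maximizing over $\sigma_i'$ gives (a). ∎

With two players and unrestricted mixed punishments, a player's threat level is the value of a zero-sum game and is easy to compute. Requiring the punisher to be rational at all levels changes this.

**Corollary 5.2.** *In mixed extensions of finite two-player games, it is NP-hard to decide whether a given pure profile satisfies the conditions of Theorem 5.1. For payoffs in $[0,1]$, it is NP-hard to approximate $v_1^\infty$ to within an additive error of $1/5$.*

**Proof.** Use the game of Theorem 4.5. If $\varphi$ is satisfiable, then $y^*$ and $g_0$ survive all rounds, so $v_1^\infty\le1$ and $v_2^\infty\le0$.

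If $\varphi$ is unsatisfiable, apply (5)–(7) with $\delta=0$ and $Z_i=\mathit{NSD}_i^\infty$, so that $v=v_1^\infty$. If $v<H$, then $\lambda>0$ by (6), and $h(v,\xi)\ge0$ by (5). Then (7) contradicts Lemma 4.4(b). So $v_1^\infty=H$.

Hence the profile $(a_+,O)$, which pays $(1,0)$, satisfies (a) iff $\varphi$ is satisfiable. Finally, rescale each player's payoffs to $[0,1]$, using the interval $[-H,H]$ for player 1. Then $v_1^\infty<0.51$ in the first case and $v_1^\infty=1$ in the second. ∎

## 6 Discussion

For translucent players, randomization both adds and removes possible behavior. An action that no rational player would choose outright can be part of a rational lottery, and that lottery can justify further choices by others. In the mixed extension of a finite game, quadratically many coin flips per player suffice to describe these effects, although working out their consequences is NP-hard.

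The results on mixed extensions assume that a lottery is binding: a firm whose coin comes up $G$ does give its product away. They also place no bound on how strongly the others may react to a switch, however small the switch is.

Two quantitative questions remain open. We have shown that the exact problem is NP-hard and reduces to the existential theory of the reals, but we do not know whether it is in NP. Example 3.6 shows that the coin flips in a skeleton can have irrational biases even when the payoffs are rational. We have also shown that the dependence on $k$ in Theorem 4.1 is optimal, but not that the dependence on the numbers of actions is.
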